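# The Growth Function Determines the Sample Complexity of Agnostic Reinforcement Learning with Low-Rank Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Dann, Mansour, Mohri, Sekhari and Sridharan showed that $(HK)^{O(d)}\log|\Pi|/\varepsilon^2$ episodes suffice to compete with a policy class $\Pi$ whose members induce transition matrices of rank $d$. Here $H$ is the horizon and $K$ is the number of actions. They also built one class for which exponential dependence on $d$ is necessary. We determine how far their bound can be improved for each individual class.

Let $\tau$ be the Vapnik–Chervonenkis growth function of $\Pi$. For $d\le\sqrt H$, the sample complexity is $\min\{\tau(H),H^d\}^{\Theta(1)}/\varepsilon^2$, up to a factor $\log^2|\Pi|$. This holds under their assumption with two actions, and in low-rank MDPs with up to $H$ actions. In low-rank MDPs whose rank is a large enough constant relative to the VC dimension, the rate is $\tau(H)/\varepsilon^2$, with no loss in the exponent. With three actions, their assumption becomes exponentially harder than a low-rank MDP, even for a class of linear growth.

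## 1 Introduction

In agnostic reinforcement learning (RL), the learner receives a policy class $\Pi$ and must do nearly as well as its best member. No value function class or model class is available. Dann et al. (2021) showed that low-rank dynamics make this possible with $(HK)^{O(d)}\log|\Pi|/\varepsilon^2$ episodes, however large the observation space is. They also proved a lower bound of the form $(H/d)^{\Omega(d)}$.

That lower bound concerns a specially designed class, whose policies form an error-correcting code. It does not cover thresholds, halfspaces, or any other class fixed in advance. Its authors suggest that the construction may help to identify structural conditions under which the exponential dependence disappears. This raises the question studied here: *for which policy classes can the bound $H^{O(d)}$ be improved, and by how much?*

The answer is given by the growth function $\tau(H)$, the largest number of ways in which $\Pi$ can label $H$ observations. In supervised learning, $\log\tau$ controls the number of samples. Here the cost is $\tau$ itself, until it reaches the ceiling set by the rank.

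**Contributions.**

- **A lower bound for every class.** We construct hard low-rank MDPs for an arbitrary $\Pi$ (Theorem 2). The class contains an optimal policy in these MDPs, and the learner may return any policy.
- **A characterization.** A matching upper bound (Theorem 1) shows that the sample complexity is $\min\{\tau(H),H^d\}^{\Theta(1)}/\varepsilon^2$, up to logarithmic factors (Theorem 3). Thus slow growth is the only property of a policy class that can remove the exponential dependence on the rank.
- **An exact rate.** In low-rank MDPs of sufficiently large constant rank, the rate is $\tau(H)/\varepsilon^2$ (Theorem 4). For halfspaces in $\mathbb R^p$ this is $H^p/\varepsilon^2$.
- **A jump between two and three actions.** Dann et al. only require each policy's own transition matrix to have low rank. With two actions, our characterization holds under this weaker assumption. With three it fails: a class of linear growth needs $(H/d)^{\Omega(d)}$ episodes (Theorem 5).

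## 2 Problem Setup

Let $\mathcal Z$ be a finite set of *features* and let $\mathcal A=[K]$. The learner is given a class $\Pi\subseteq\mathcal A^{\mathcal Z}$ of deterministic stationary policies, with $|\Pi|\ge2$.

An observation is an element of $\mathcal X=\mathcal Z\times[N]$. Its second coordinate, the *tag*, is the part of the observation that the policies ignore. The learner sees both coordinates. Observations are rich in the sense that $N$ is arbitrary. A statement about every class needs some such convention, since for small $\mathcal X$ the MDP is tabular.

An episode starts at $x_1\sim\mu$ and continues by $x_{h+1}\sim T(\cdot\mid x_h,a_h)$. The reward $r_h\in[0,1]$ has a law determined by $(x_h,a_h)$. The return is normalized as $G=\frac1H\sum_{h=1}^Hr_h$, and $V^\pi=\mathbb E^\pi[G]$. We write $T^\pi$ for the matrix with columns $T(\cdot\mid x,\pi(x))$.

**Assumption 1 (Low rank for each policy; Dann et al., 2021).** Every $\pi\in\Pi$ has $\operatorname{rank}(T^\pi)\le d$.

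**Assumption 2 (Low-rank MDP).** The distributions $T(\cdot\mid x,a)$ together span a space of dimension at most $d$.

**Learning objective.** With probability at least $2/3$, the learner must return a policy of value at least $\max_{\pi\in\Pi}V^\pi-\varepsilon$. The output may be randomized and history dependent. Let $n_{\rm pol}$ be the least number of episodes with which this is possible, for every $N$, over all MDPs satisfying Assumption 1. Define $n_{\rm mdp}$ in the same way for Assumption 2. Both depend on $(\Pi,d,H,\varepsilon)$, and $n_{\rm mdp}\le n_{\rm pol}$.

**Growth function.** For $m\ge1$, let
$$\tau(m)=\max_{S\subseteq\mathcal Z,\ |S|\le m}\big|\{\pi|_S:\pi\in\Pi\}\big|.$$
Let $v\ge1$ be the VC dimension of the family of graphs $\{(z,\pi(z)):z\in\mathcal Z\}\subseteq\mathcal Z\times\mathcal A$. For $K=2$ this is the usual VC dimension of $\Pi$. The letters $c,C,H_0$ denote positive absolute constants, and $\log$ has base two.

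We use the following consequence of Theorem 1 of Dann et al. (2021):
$$n_{\rm pol}\le(HK)^{Cd}\log|\Pi|/\varepsilon^2.\tag{1}$$

## 3 Related work

The closest work is Dann et al. (2021). We take from it the contextual combination lock, the slow random progress along the lock, and the use of a random decoder to hide the latent state. Their analysis needs all policies to be far apart. Ours has to handle classes such as thresholds, in which many policies nearly coincide.

Dependence on the policy class has been studied under *arbitrary* dynamics. Kearns et al. (1999) gave bounds that are linear in the VC dimension and exponential in $H$. Jia et al. (2023) showed that the spanning capacity of $\Pi$ characterizes learning with a simulator, but not online learning. Li et al. (2026) determined the online rate, up to a polynomial, for the worst class of a given spanning capacity. Spanning capacity is already exponential in $H$ for linear policies, so it does not describe the low-rank setting. Krishnamurthy et al. (2025) proved exponential lower bounds for open-loop policies in layered Block MDPs. We know of no earlier characterization for individual classes under low-rank dynamics.

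Our upper bound uses several known ideas:

- barycentric spanners (Awerbuch and Kleinberg, 2008);
- the rejection-sampling coupling of smoothed online learning (Haghtalab et al., 2021; Block et al., 2022);
- bounding coverage by counting under shared randomness (Jia et al., 2023);
- importance sampling from a mixture of policies (Dudík et al., 2011; Papini et al., 2019), with a logarithmic estimator in the style of Catoni (2012).

Our sharp lower bound uses recursive teaching (Zilles et al., 2011; Hu et al., 2017). The property we need is the no-clash condition of Kirkpatrick et al. (2019). Comparing a growth function at two scales is an instance of the trace problem for set systems (Frankl, 1983; Cheong et al., 2009; Alon et al., 2019). We prove the estimate we need by shifting and a simple form of the container method (Balogh et al., 2015; Saxton and Thomason, 2015).

## 4 Upper bound

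We first show what slow growth gives the learner. A *path* is a sequence $\xi=(x_1,a_1,\dots,x_H,a_H)$. Its *weight* is
$$P(\xi)=\mu(x_1)\prod_{h<H}T(x_{h+1}\mid x_h,a_h).$$
Write $\pi\sim\xi$ if $\pi(x_h)=a_h$ for all $h$.

Algorithm 1 runs random policies from an active set. It retires each policy as soon as the data determine its value. For a nonnegative variable $Y$ with samples $Y_1,\dots,Y_{n_0}$, it uses the lower confidence bound
$$\mathrm{LB}(Y)=\frac1{\lambda n_0}\Big(\sum_{i=1}^{n_0}\ln(1+\lambda Y_i)-\iota\Big).$$

> **Algorithm 1: Evaluate and retire.** Input: $\kappa,\varepsilon,\delta$.
>
> Set $R=\lfloor\log|\Pi|\rfloor+1$, $\iota=\ln(4R|\Pi|/\delta)$, $\lambda=\varepsilon/(4\kappa)$ and $n_0=\lceil32\kappa\iota/\varepsilon^2\rceil$. Make every policy active. While some policy is active, and for at most $R$ rounds:
>
> 1. Collect $n_0$ episodes, each with an independent, uniformly chosen active policy.
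> 2. Let $q(\xi)$ be the fraction of active policies with $\pi\sim\xi$. Put $W^\pi=\mathbf 1\{\pi\sim\xi\}/q(\xi)$.
> 3. Give each active $\pi$ the interval $[\mathrm{LB}(W^\pi G),\ 1-\mathrm{LB}(W^\pi(1-G))]$. Retire $\pi$ if this interval has length at most $\varepsilon$.
>
> Return the retired policy whose interval has the largest left endpoint, or any policy if none retired.

**Theorem 1 (Upper bound).** *Let $\kappa=2\tau(2dH)$ under Assumption 2. Let $\kappa=2\tau(2dH^2)$ under Assumption 1 with $K=2$. In either case, for $\varepsilon,\delta\in(0,1)$, Algorithm 1 returns a policy within $\varepsilon$ of the best in $\Pi$ with probability at least $1-\delta$. The number of episodes is*
$$O\Big(\frac{\kappa\,\log|\Pi|\,\log(|\Pi|/\delta)}{\varepsilon^2}\Big).$$

The rank enters only through the following lemma.

**Lemma 1 (Total weight of paths).** *In both cases of Theorem 1, $\ \sum_{\xi:\ \pi\sim\xi\text{ for some }\pi\in\Pi}P(\xi)\le\kappa$.*

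Under Assumption 2, one list of $O(dH)$ random observations can simulate the trajectories of all policies. On that list the class has at most $\tau(O(dH))$ behaviors.

Under Assumption 1, different policies may move in different subspaces. Fix one policy $\pi_0$. Whenever another policy agrees with $\pi_0$, its next observation is drawn from the column space of $T^{\pi_0}$. With two actions there is only one way to disagree, so an excursion from that space cannot branch. A list that is $H$ times longer therefore suffices. The proofs are in Appendix A.

## 5 Lower Bound

**Theorem 2 (Lower bound for every class).** *Let $d\ge5$, $H\ge8d$ and $\varepsilon\le2^{-10}$. The following hold for every policy class $\Pi$.*

*(a) For every integer $m\ge1$,*
$$n_{\rm mdp}\ge\frac c{\varepsilon^2}\min\Big\{\tau(m),\ \Big(\frac H{22\,m\ln(Km)}\Big)^{2(d-4)}\Big\}.$$

*(b) If $d\ge40v^2+4$, then $n_{\rm mdp}\ge c\,\tau\big(H/(8d)\big)/\varepsilon^2$.*

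Both parts use a hidden lock. Choose a set $S$ of features on which $\Pi$ has many labelings, and let one labeling $f$ be the secret. At each step the agent sees a random feature from $S$. Any action other than the label under $f$ silently breaks the lock. Correct actions may advance it through $d-4$ levels. An alarm rings at an independent random time, and a coin then decides the return. The coin is biased only if the lock is open. Because the alarm is independent of the lock, partial progress gives the learner no feedback.

The two parts differ in how the lock advances. In part (a), it advances at a slow fixed rate. It is then unlikely to open before nearly all of $S$ has been seen, so the learner must guess nearly all of $f$.

In part (b), it advances only on a short list of features that depends on $f$. These lists come from teaching sets. They ensure that no sequence of features and actions opens the lock for two different secrets. Each episode therefore tests at most one labeling, however close the labelings are to each other. The construction and proof are in Appendix B.

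## 6 Matching the bounds

### 6.1 A characterization for every class

**Theorem 3 (Main Theorem).** *Let $H\ge H_0$, $5\le d\le\sqrt H$, $K\le H$ and $\varepsilon\le2^{-10}$. For any class $\Pi$, put $B=\min\{\tau(H),H^d\}$. Then*
$$\frac{c\,B^{c}}{\varepsilon^2}\ \le\ n_{\rm mdp}\ \le\ \frac{B^{C}\log^2|\Pi|}{\varepsilon^2}.$$
*If $K=2$, the same bounds hold for $n_{\rm pol}$.*

The constants do not depend on $\Pi$, $d$ or $K$. So for every class, either Algorithm 1 or the autoregressive algorithm of Dann et al. is optimal up to a fixed polynomial and the factor $\log^2|\Pi|$.

One obstacle remains in deducing this from Theorems 1 and 2. The lower bound reads $\tau$ at a scale well below $H$, whereas the upper bound reads it at $2dH^2$. Sauer's lemma is too weak to connect the two, because $\tau(H)$ can be anywhere from $2^v$ to about $H^v$. The next lemma connects them.

**Lemma 2 (Growth at two scales).** *Let $1\le m\le m'$ be integers.*

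*(a) If $m\ge v$, then $\tau(m')\le(eKm'/m)^v\,\tau(m)$.*

*(b) If $\tau(m)<\binom mj b^{-j}$ for an integer $1\le j\le m$ and a real $b>1$, then*
$$\tau(m')\le\tau(m)\,(Km')^{\,j\lceil\log_b(Km'/m)\rceil}.$$

Lemma 2 and Theorem 3 are proved in Appendix C.

### 6.2 The exact rate

**Theorem 4 (Exact rate).** *If $d\ge40v^2+4$, $H\ge8dv$ and $\varepsilon\le2^{-10}$, then*
$$(CKd)^{-v}\,\frac{\tau(H)}{\varepsilon^2}\ \le\ n_{\rm mdp}\ \le\ (CKd)^{v}\,\frac{\tau(H)\log^2|\Pi|}{\varepsilon^2}.$$

**Proof.** The integer $m=\lfloor H/(8d)\rfloor$ is at least $v$ and at least $H/(16d)$. Lemma 2(a) gives $\tau(H)\le(16eKd)^v\tau(m)$ and $\tau(2dH)\le(2eKd)^v\tau(H)$. Apply Theorems 2(b) and 1. ∎

**Example 1 (Halfspaces).** Let $\Pi$ be the affine halfspaces on at least $H$ points in general position in $\mathbb R^p$. Then $v=p+1$ and $\tau(H)=2\sum_{i\le p}\binom{H-1}i$ (Cover, 1965). For fixed $p$ and fixed $d\ge40(p+1)^2+4$, the sample complexity is $H^p/\varepsilon^2$, up to a factor $O(\log^2|\mathcal Z|)$. The same holds for $n_{\rm pol}$. Indeed, $\Pi$ contains both constant policies, so Assumption 1 implies Assumption 2 with rank $2d$.

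**Example 2 (Parities).** The parity functions on $p$ bits have $v=p$, but $\tau(H)\le2^p$. Their sample complexity does not grow with $H$. Hence the VC dimension does not determine the rate.

### 6.3 A third action

For $n_{\rm pol}$, the restriction to two actions in Theorem 3 is necessary.

**Theorem 5 (Separation of the two assumptions).** *Let $d\ge4$, $H\ge8d$ and $\varepsilon\le1/4$. There is a class with $K=3$ and $\tau(m)\le2m+1$ for which*
$$n_{\rm pol}\ge\frac23\Big\lfloor\frac H{4d}\Big\rfloor^{d-2}-2,\qquad\text{while}\qquad n_{\rm mdp}=O\Big(\frac{d^3H\log^2H}{\varepsilon^2}\Big).$$
*There is also a class with $K=2$ and $\tau(m)\le2m+1$ for which $n_{\rm pol}\ge\frac23\lfloor H/16\rfloor^2-2$.*

Two actions let a policy choose its branch in a wide tree. The third lets it quit everywhere else, so that its own transition matrix involves only that branch. The last statement shows that the scale $H^2$ in Theorem 1 cannot be reduced. The proof is in Appendix D.

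## 7 Conclusion

In low-rank MDPs, the bound of Dann et al. can be improved by more than a polynomial exactly when the policy class grows slowly. The same is true under their own assumption with two actions. In low-rank MDPs of large constant rank, the growth function at the horizon gives the rate itself.

Three gaps remain. The exponents $c$ and $C$ in Theorem 3 are far apart. We do not know whether rank $O(v)$ suffices in Theorem 4; better general teaching bounds cannot show this, since the quadratic bound is tight (arXiv:2612.20212). Finally, we have no characterization of $n_{\rm pol}$ for $K\ge3$. By Theorem 5, it would have to involve more than the growth function.

## Appendix A: Missing proofs from Section 4

### A.1 Proof of Lemma 1

Suppose a finite family of distributions spans a space of dimension at most $d$. Choose from the family a basis of its span with the largest absolute determinant. By Cramer's rule, every member has coefficients in $[-1,1]$ in this basis. If $\psi$ is the average of the basis distributions, every member is therefore at most $d\psi$ pointwise. Call $\psi$ an *envelope* of the family.

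**Under Assumption 2.** Let $\psi$ be an envelope of all the distributions $T(\cdot\mid x,a)$. Independently draw $y_0\sim\mu$, proposals $y_1,y_2,\ldots\sim\psi$, and uniform variables $\omega_1,\omega_2,\ldots\in[0,1]$.

From these shared variables, define a path $\xi(a)$ for each action string $a\in\mathcal A^H$. Start at $x_1=y_0$. To obtain $x_{h+1}$, read the proposals that this path has not yet read, in order, and accept the first $y_i$ with
$$\omega_i\le\frac{T(y_i\mid x_h,a_h)}{d\,\psi(y_i)}.$$
The probability of accepting $y$ on the $g$-th try is $(1-1/d)^{g-1}d^{-1}\,T(y\mid x_h,a_h)$. This has two consequences.

- We have $\Pr(\xi(a)=\xi)=P(\xi)$ for every path $\xi$ with actions $a$.
- Given $\xi(a)$, the number $I(a)$ of proposals read is a sum of at most $H-1$ geometric variables of mean $d$.

By Markov's inequality, $\Pr\big(I(a)\le2d(H-1)\mid\xi(a)\big)\ge1/2$. The sum in the lemma is thus
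$$\sum_a\Pr\big(\exists\pi\in\Pi:\pi\sim\xi(a)\big)\ \le\ 2\,\mathbb E\,\#\big\{a:\ I(a)\le2d(H-1),\ \exists\pi\in\Pi:\pi\sim\xi(a)\big\}.\tag{2}$$

Let $S$ be the set of features of $y_0,\dots,y_{2d(H-1)}$, so that $|S|\le2dH$. Suppose two strings counted in (2) first differ at step $h$. Their paths share the observation $x_h$, whose feature lies in $S$. The policies that follow the two paths must differ on that feature. Hence the count in (2) is at most $\tau(2dH)$.

**Under Assumption 1 with $K=2$.** Fix $\pi_0\in\Pi$, and let $\psi$ be an envelope of the columns of $T^{\pi_0}$. Draw the $y_i$ and $\omega_i$ as before. From each $y_i$, including $y_0$, independently generate a *run* of $H$ observations. The run starts at $y_i$ and always takes the action that $\pi_0$ does not take.

The path $\xi(a)$ starts at $y_0$. If $a_h=\pi_0(x_h)$, it reads proposals as above and moves to the start of the accepted run. Otherwise it moves one step along its current run. Each run is entered at most once, and its continuation has not been examined before. Both consequences above therefore still hold, and so does (2).

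Take $S$ to be the set of features in the runs of $y_0,\dots,y_{2d(H-1)}$. Then $|S|\le2dH^2$, and the count in (2) is at most $\tau(2dH^2)$. ∎

### A.2 Proof of Theorem 1

For $Y\ge0$ we have
$$\mathbb E[1+\lambda Y]\le e^{\lambda\mathbb EY}\qquad\text{and}\qquad\mathbb E[(1+\lambda Y)^{-1}]\le e^{-\lambda\mathbb EY+\lambda^2\mathbb EY^2}.$$
Apply Markov's inequality to the two products over the $n_0$ samples. With probability at least $1-2e^{-\iota}$,
$$\mathbb EY-\lambda\mathbb EY^2-\frac{2\iota}{\lambda n_0}\ \le\ \mathrm{LB}(Y)\ \le\ \mathbb EY.\tag{3}$$
Each round uses fresh episodes. By a union bound, (3) holds for all of the at most $2R|\Pi|$ estimates with probability at least $1-\delta$. Assume that it does.

Consider a round with active set $\Pi'$. The observed path equals $\xi$ with probability $P(\xi)q(\xi)$. For $\pi\in\Pi'$ this gives $\mathbb E[W^\pi G]=V^\pi$ and $\mathbb E[W^\pi(1-G)]=1-V^\pi$. By (3), the interval of $\pi$ contains $V^\pi$. Since $G^2+(1-G)^2\le1$, its length is at most
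$$\lambda\,\mathbb E[(W^\pi)^2]+\frac{4\iota}{\lambda n_0}\ \le\ \frac{\varepsilon\,\mathbb E[(W^\pi)^2]}{4\kappa}+\frac\varepsilon2.$$
By Lemma 1,
$$\frac1{|\Pi'|}\sum_{\pi\in\Pi'}\mathbb E[(W^\pi)^2]=\frac1{|\Pi'|}\sum_{\pi\in\Pi'}\ \sum_{\xi:\,\pi\sim\xi}\frac{P(\xi)}{q(\xi)}=\sum_{\xi:\,q(\xi)>0}P(\xi)\le\kappa.$$
So at least half of the active policies have second moment at most $2\kappa$, and they retire.

After $R$ rounds every policy has retired, with a left endpoint in $[V^\pi-\varepsilon,V^\pi]$. The output is therefore within $\varepsilon$ of the best policy. At most $Rn_0$ episodes are used. ∎

## Appendix B: Lower bounds

### B.1 Lower bound construction

Put $k=d-4$ and $\beta=256\varepsilon\le1/4$. Fix a nonempty set $S\subseteq\mathcal Z$ and let $F=\{\pi|_S:\pi\in\Pi\}$. A *lock* is a family of functions $g_{f,i}:S\to[0,1]$, indexed by $f\in F$ and $0\le i<k$. Each secret $f\in F$ defines the following process.

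**Latent states and rewards.** The $d$ latent states are $0,\dots,k,\bot,+,-$. The initial state is $0$. The states $+$ and $-$ are absorbing. The reward is $1$ in state $+$ and $0$ elsewhere. In every state, the feature is a fresh uniform element of $S$.

**Transitions.** Suppose action $a$ is taken on feature $z$ in a state $s\notin\{+,-\}$. First the lock is *updated* to a state $s'$:

- If $s=\bot$ or $a\ne f(z)$, then $s'=\bot$.
- Otherwise, if $s=k$, then $s'=k$.
- Otherwise, $s'=s+1$ with probability $g_{f,s}(z)$, and $s'=s$ with the remaining probability.

Then the alarm rings with probability $1/H$, independently of everything else. If it does not ring, the next state is $s'$. If it rings, the next state is $+$ with probability $\frac12+\beta\mathbf 1\{s'=k\}$, and $-$ otherwise.

**Tags.** Let $N=dL$ for an integer $L$ chosen later. Let $\varphi$ be a bijection from $\{\text{latent states}\}\times[L]$ to $[N]$. In state $s$ the tag is $\varphi(s,\zeta)$, for a fresh uniform index $\zeta\in[L]$. Features outside $S$ never occur, and we let observations with such features lead to $-$.

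The tag determines the latent state, so this defines an MDP $M_{f,\varphi}$ on $\mathcal X$. Every transition distribution is a mixture of the $d$ emission distributions, so Assumption 2 holds. A wrong action can only forfeit the bias $\beta$. Hence any policy in $\Pi$ that extends $f$ is optimal. Its value $V_f^*$ does not depend on $\varphi$.

### B.2 From locks to sample complexity

Let $w_f(z_{1:h},a_{1:h})$ be the probability that $h$ updates with these features and actions take state $0$ to state $k$.

**Lemma 3.** *Suppose a lock satisfies the following two conditions, with $\rho\le2^{-17}$.*

*(L1) For each $f\in F$, playing $f$ reaches state $k$ after at most $H/8$ updates in expectation, ignoring the alarm.*

*(L2) For each $h\le H$ and independent uniform $z_1,\dots,z_h\in S$,*
$$\mathbb E\ \max_{a_{1:h}}\ \sum_{f\in F}w_f(z_{1:h},a_{1:h})^2\le\rho|F|.$$

*Then $n_{\rm mdp}\ge2^{-19}/(\rho\varepsilon^2)$.*

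**Proof.** Write $n=n_{\rm mdp}$. The *blind process* for $f$ is the process above with every tag replaced by an independent uniform element of $[N]$.

**Step 1: passing to the blind process.** By Hoeffding's inequality, choose $n'$ so that the average of $n'$ independent returns of any policy is within $\varepsilon/2$ of its value with probability at least $0.99$. Put $J=(n+n')H$ and $L=100J^2$. Take a successful $n$-episode learner for $N=dL$. Run it, and then run its output for $n'$ more episodes.

Let $\mathcal E$ be the event that these last episodes have average return at least $V_f^*-3\varepsilon/2$. In every $M_{f,\varphi}$, this event has probability at least $2/3-0.01$.

Now draw $\varphi$ uniformly at random, and expose its values only when they are needed. Some index $\zeta$ repeats during the $J$ steps with probability at most $J^2/(2L)$. Until that happens, each tag is uniform among the unused tags, whatever the latent states are. Such tags can be coupled with independent uniform tags, except with probability $J^2/(2N)$. So the whole experiment is within total variation distance $J^2/L=0.01$ of the same experiment in the blind process.

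In the blind process, $\mathcal E$ therefore has probability at least $2/3-0.02$. It follows that, with probability at least $2/3-0.03>5/8$, the learner's output has value at least $V_f^*-2\varepsilon$ in the blind process. We work in the blind process from now on.

**Step 2: one output serves few secrets.** Let $\sigma$ be the step at which the alarm rings. Put $Y_f=w_f(z_{1:\sigma},a_{1:\sigma})$ if $\sigma\le H$, and $Y_f=0$ otherwise.

Nothing observed up to step $\sigma$ depends on the updates. For any policy $\nu$, the joint law of $\sigma$ and the history up to step $\sigma$ is thus free of the secret and of $\beta$. Given these, the process with secret $f$ moves to $+$ with probability $\frac12+\beta Y_f$. The value of $\nu$ is therefore
$$V_0+\beta\,\mathbb E^\nu\big[(1-\sigma/H)_+\,Y_f\big],\qquad\text{where }V_0=\tfrac12\,\mathbb E(1-\sigma/H)_+.$$
Conditioning on $\sigma$ and using (L2) gives, for every $\nu$,
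$$\sum_{f\in F}\mathbb E^\nu[Y_f^2]\le\rho|F|.\tag{4}$$

The interval $[H/4,H/2]$ contains at least $H/8$ integers, and $\sigma$ equals each of them with probability at least $1/(2H)$. At each such time, (L1) and Markov's inequality show that playing $f$ has reached $k$ with probability at least $1/2$. Hence
$$V_f^*\ge V_0+\beta\cdot\tfrac1{16}\cdot\tfrac12\cdot\tfrac12=V_0+4\varepsilon.$$
A policy $\nu$ of value at least $V_f^*-2\varepsilon$ must then satisfy $\mathbb E^\nu Y_f\ge2\varepsilon/\beta=2^{-7}$. Say that such a $\nu$ *serves* $f$. By (4), any policy serves at most $2^{14}\rho|F|\le|F|/8$ secrets.

**Step 3: information.** Add to the record of each episode its alarm time and the resulting sign, if the alarm rings by step $H$. Let $\mathbb P_f$ be the joint law of the learner's randomness and the $n$ records under secret $f$. Let $\mathbb P_0$ be this law when $\beta=0$, which is the same for all secrets.

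The only conditional distributions that differ between $\mathbb P_0$ and $\mathbb P_f$ are those of the signs. For $y\in[0,1]$, the relative entropy between the two coins is
$$\mathrm{kl}\big(\tfrac12,\tfrac12+\beta y\big)=-\tfrac12\ln(1-4\beta^2y^2)\le4\beta^2y^2.$$
Apply the chain rule, and then apply (4) to the policy used in each episode given the past. This gives
$$\frac1{|F|}\sum_{f\in F}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_f)\le4\beta^2\rho n.$$
By Steps 1 and 2, Pinsker's inequality and Jensen's inequality,
$$\frac58\ \le\ \frac1{|F|}\sum_{f\in F}\mathbb P_f(\text{the output serves }f)\ \le\ \frac18+\sqrt{2\beta^2\rho n}.$$
Thus $n\ge1/(8\beta^2\rho)=2^{-19}/(\rho\varepsilon^2)$. ∎

### B.3 Proof of Theorem 2

We always have $n_{\rm mdp}\ge c/\varepsilon^2$. To see this, start at a feature on which two policies take different actions. Let one of these two actions lead to $+$ with probability $\frac12+2\varepsilon$, and let every other action do so with probability $\frac12-2\varepsilon$. Otherwise the process moves to $-$. A successful output plays the good action with probability at least $3/4$, so it identifies that action. Each episode contributes relative entropy $O(\varepsilon^2)$, and Pinsker's inequality gives the claim.

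Together with Lemma 3, this shows that any lock satisfying (L1) and (L2) gives $n_{\rm mdp}\ge c/(\rho\varepsilon^2)$, whatever the value of $\rho$.

**Part (a).** Let $S$ attain $\tau(m)$, and set every $g_{f,i}$ equal to the constant $p=8k/H$. The expected time to reach $k$ is $k/p=H/8$, so (L1) holds. Moreover,
$$w_f(z_{1:h},a_{1:h})=\mathbf 1\{a_i=f(z_i)\text{ for all }i\le h\}\cdot\Pr(\mathrm{Bin}(h,p)\ge k).$$

Put $\ell=m\ln(Km)$. If $h\le\ell$, then every $f$ has $w_f\le(ehp/k)^k\le(22\ell/H)^k$.

If $h>\ell$, let $U$ be the number of elements of $S$ that do not occur in $z_{1:h}$. At most $K^U$ labelings agree with any one action string. A given set $A\subseteq S$ is entirely unseen with probability at most $e^{-|A|h/m}$. Therefore
$$\mathbb E K^U=\sum_{A\subseteq S}(K-1)^{|A|}\Pr(A\text{ is unseen})\le\big(1+Ke^{-h/m}\big)^m\le e.$$
So (L2) holds with $\rho=\max\{(22\ell/H)^{2k},\,e/\tau(m)\}$. This proves part (a).

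**Part (b).** We use the theorem of Hu et al. (2017): in every nonempty finite binary class of VC dimension at most $v$, some member is distinguished from all the others by its values on at most $40v^2$ points.

Let $S$ attain $\tau(H/(8d))$. Apply this theorem to the graphs of the labelings in $F$, remove the member it provides, and repeat. Project the distinguishing points from $S\times\mathcal A$ to $S$. We obtain an ordering of $F$ and sets $D(f)\subseteq S$ of size at most $40v^2\le k$, such that $f$ differs on $D(f)$ from every later labeling.

Choose a list $t_0(f),\dots,t_{k-1}(f)$ of elements of $S$ that covers $D(f)$, allowing repetitions. Set
$$g_{f,i}(z)=\mathbf 1\{z=t_i(f)\}.$$
The expected time to reach $k$ is $k|S|\le H/8$, so (L1) holds.

Now $w_f\in\{0,1\}$. If $w_f(z_{1:h},a_{1:h})=1$, then all $h$ actions agree with $f$, and $D(f)\subseteq\{z_1,\dots,z_h\}$. No later labeling can agree with all of these actions. So at most one $f$ has $w_f=1$, and (L2) holds with $\rho=1/|F|$. This proves part (b). ∎

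## Appendix C: Missing proofs from Section 6.1

### C.1 Proof of Lemma 2

Restrict $\Pi$ to a set that attains $\tau(m')$. The graphs of the restrictions form a family of $\tau(m')$ subsets of a ground set $E$. We pad $E$ to have exactly $Km'$ elements. On any set of at most $m$ elements, this family has at most $\tau(m)$ traces.

We use the shifting theorem (Alon, 1983; Frankl, 1983). It provides a downward-closed family of the same size that has no more traces than the original on any subset of $E$. Call its members *faces*. Every set of at most $m$ elements then contains at most $\tau(m)$ faces. Every face is shattered by the new family, hence by the original one, and so has at most $v$ elements.

**Part (a).** A uniformly random $m$-subset of $E$ contains a given face of size $i\le v$ with probability
$$\binom mi\Big/\binom{Km'}i\ \ge\ \Big(\frac m{eKm'}\Big)^v.$$
The expected number of faces it contains is at most $\tau(m)$. This gives the claim.

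**Part (b).** Let $\Phi(u)$ be the largest number of faces contained in a set of at most $u$ elements. Fix $U\subseteq E$ with $|U|=u>m$. Averaging over the $m$-subsets of $U$ shows that the number of faces of size $j$ in $U$ is at most
$$\tau(m)\binom uj\Big/\binom mj\ <\ \binom uj b^{-j}.$$
So there are fewer than $(u/b)^j$ *ordered* faces of size $j$ in $U$.

For a tuple $\alpha$ of $i\le j$ distinct elements of $U$, let $\mathrm{ext}(\alpha)$ count these ordered faces that begin with $\alpha$. Call $\alpha$ *light* if $\mathrm{ext}(\alpha)<(u/b)^{j-i}$. The empty tuple is light. An ordered face of size $j$ is not.

For a light tuple $\alpha$ of length less than $j$, let $U_\alpha$ be the set of $x\in U\setminus\alpha$ such that $\alpha x$ is not light. Since $\mathrm{ext}(\alpha)=\sum_x\mathrm{ext}(\alpha x)$, we have $|U_\alpha|<u/b$.

Given a face $A\subseteq U$, take a longest light tuple $\alpha$ of elements of $A$. Its length is less than $j$, because subsets of $A$ are faces. By maximality, $A\setminus\alpha\subseteq U_\alpha$. So $A$ is determined by $\alpha$ together with a face inside $U_\alpha$. There are at most $u^j$ choices of $\alpha$, so $U$ contains at most $u^j\Phi(u/b)$ faces.

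Sets of size at most $m$ contain at most $\tau(m)$ faces. Hence, for all $u$,
$$\Phi(u)\le\max\big\{\tau(m),\ (Km')^j\,\Phi(u/b)\big\}.$$
Starting from $\Phi(Km')=\tau(m')$, apply this inequality $\lceil\log_b(Km'/m)\rceil$ times. ∎

### C.2 Proof of Theorem 3

Put $m=\lceil H^{3/4}\rceil$ and $m'=2dH^2$. Define
$$B_-=\min\{\tau(m),H^d\},\qquad B_+=\min\{\tau(m'),H^d\},$$
so that $2\le B_-\le B\le B_+$.

For $H\ge H_0$ we have $H\ge8d$ and $22m\ln(Km)\le H^{7/8}$. Also $(d-4)/4\ge d/20$. Theorem 2(a) therefore gives
$$\varepsilon^2n_{\rm pol}\ \ge\ \varepsilon^2n_{\rm mdp}\ \ge\ c\,B_-^{1/20}.$$
Theorem 1 and (1) give $\varepsilon^2n_{\rm mdp}\le B_+^C\log^2|\Pi|$. They give the same bound for $n_{\rm pol}$ when $K=2$. It remains to prove that $B_+\le B_-^{1041}$.

**Case (a): $\tau(m)\ge H^{d/8}$.** Then $B_+\le H^d\le B_-^8$.

**Case (b): $\tau(m)\le m$.** If two policies agree on a set, adding a feature that separates them increases the number of restrictions. Thus $\tau(m)\ge\min\{m+1,|\Pi|\}$. In this case it follows that $\tau(m)=|\Pi|$, so $B_+=B_-$.

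**Case (c): $m<\tau(m)<H^{d/8}$.** Here $B_-=\tau(m)$. Let $j$ be the least integer with $\tau(m)<H^{j/8}$. Then $7\le j\le d$, and
$$\tau(m)\ge H^{(j-1)/8}\ge H^{j/10}.$$
Since $j\le\sqrt H$, we have $\binom mj\ge(m/j)^j\ge H^{j/4}$. So Lemma 2(b) applies with $b=H^{1/8}$. We have $Km'\le H^4$ and $\lceil\log_b(Km'/m)\rceil\le26$. Therefore
$$B_+\le\tau(m')\le\tau(m)\,H^{104j}\le\tau(m)^{1041}.\qquad∎$$

## Appendix D: Proof of Theorem 5

Take the complete tree of depth $k=d-2$ with branching factor $b=\lfloor H/(4d)\rfloor$. The features are its non-root vertices, together with two symbols $+$ and $-$. No tags are needed, so $N=1$.

**Policy class.** There is one policy $\pi_\ell$ for each leaf $\ell$. At a vertex $z$, it plays

- *descend*, if $\ell$ is in the subtree of $z$;
- *wait*, if $\ell$ is in the subtree of the parent of $z$ but not in that of $z$;
- *quit*, otherwise.

All policies quit at $+$ and $-$. The actions of $\pi_\ell$ on $m$ features are determined by the membership of $\ell$ in at most $2m$ subtrees. Any two subtrees are nested or disjoint, so this membership is determined by the smallest of them that contains $\ell$, if there is one. Hence $\tau(m)\le2m+1$. Since $\log|\Pi|\le d\log H$, Theorem 1 gives the bound on $n_{\rm mdp}$.

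**Family of MDPs.** For an internal vertex $u$, let $\psi_u$ be uniform on its children. The MDP $M_{\ell^*}$ has a secret leaf $\ell^*$ and initial distribution $\psi_{\rm root}$. At a vertex $z$:

- *wait* leads to $\psi_{{\rm parent}(z)}$;
- *quit* leads to $-$;
- *descend* leads to $\psi_z$ if $z$ is internal, to $+$ if $z=\ell^*$, and to $-$ at every other leaf.

The observations $+$ and $-$ are absorbing. The reward is $1$ at $+$ and $0$ elsewhere.

Each column of $T^{\pi_\ell}$ is either a point mass at $+$ or $-$, or equals $\psi_u$ for one of the $k$ internal ancestors $u$ of $\ell$. So Assumption 1 holds with rank $k+2=d$.

**Lower bound.** The policy $\pi_{\ell^*}$ reaches $+$ after $kb\le H/4$ steps in expectation, so its value is at least $3/4$. A successful output must therefore descend at $\ell^*$ with probability at least $1/2$.

Run the learner for $n$ episodes in the MDP where every leaf leads to $-$. It descends at no more than $n$ leaves. Its output descends with probability at least $1/2$ at no more than two leaves. These probabilities do not depend on the secret, because all the MDPs agree until the first descent at a leaf.

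If $\ell^*$ is none of these $n+2$ leaves, the same randomness produces the same run in $M_{\ell^*}$, and the output fails. Choosing $\ell^*$ uniformly gives $2/3\le(n+2)/b^k$, which is the stated bound on $n_{\rm pol}$.

**Two actions.** Take $k=2$ and $b=\lfloor H/16\rfloor$. No policy quits at a child of the root, so two actions suffice there. At the leaves, merge *quit* into *descend*. The merged action still leads only to $+$ or $-$, so each policy has rank at most $4\le d$. The growth bound and the lower bound argument are unchanged. They give $n_{\rm pol}\ge\frac23b^2-2$. ∎
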